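# RATE-OPTIMAL BANDWIDTH SELECTION FOR KERNEL DENSITY ESTIMATION NEAR A FOUR TIMES DIFFERENTIABLE DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study plug-in bandwidth selection when the usual smoothness assumption holds only approximately. The $n$ univariate observations are i.i.d. from an arbitrary distribution within total variation distance $\varepsilon$ of a density $f$ with four derivatives. The target is the asymptotically optimal bandwidth for $f$. We assume a known, sufficiently large bound on $f$, on the $L^2$ and $L^\infty$ norms of $f^{(4)}$, and on $\int (f'')^2$ and its reciprocal. The minimax relative error is then of exact order
$$\varepsilon+n^{-8/17}+\left(\frac{\varepsilon^2}{n\log(e+n\varepsilon^2)}\right)^{4/17}.$$
One explicit selector attains this order for all $\varepsilon$ without knowing $\varepsilon$. The rate $n^{-8/17}$, known to be optimal at $\varepsilon=0$, therefore persists exactly when $\varepsilon=O(n^{-1/2})$. The rate $n^{-4/9}$, stated by Li et al. (2023) for $\varepsilon=0$, is attainable exactly when $\varepsilon=O(n^{-4/9})$.

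## 1 INTRODUCTION

Kernel density estimation recovers a density from a sample without a parametric model. It is a standard tool in exploratory statistics and in the analysis of simulation input and output (Silverman 1986; Wand and Jones 1994). Its accuracy is governed by the bandwidth, which trades variance against bias. The best trade-off depends on the curvature functional $\int(f'')^2$ of the unknown density. Curvature is a fragile quantity, since a small amount of tied or misrecorded data can dominate an estimate of it.

Data-driven bandwidths are mostly obtained by cross-validation (Rudemo 1982; Bowman 1984) or by plugging in a curvature estimate (Park and Marron 1990; Sheather and Jones 1991; Tenreiro 2020). Li et al. (2023) estimate curvature by perturbing the bandwidth. Their main theorem states a relative error of order $n^{-4/9}$ for densities with bounded, integrable and continuous derivatives up to order four. The benchmark at this smoothness is the faster rate $n^{-8/17}$, which follows from the optimal curvature estimates of Bickel and Ritov (1988); see also Laurent (1997) and Efromovich and Low (1996). The root-$n$ selectors of Hall et al. (1991) and Fan and Marron (1992) need more than four derivatives. All these results assume that the sampling distribution is exactly smooth.

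Robustness to contamination has been studied for the density estimate itself (Kim and Scott 2012; Liu and Gao 2019). The work closest to ours concerns testing. Canonne et al. (2022) and Kania et al. (2025) determine, up to logarithmic factors, the rates of goodness-of-fit tests that tolerate a total variation error, and they find three regimes. Acharya et al. (2021) obtain sharp rates for testing discrete distributions when observations are replaced by an adversary. We know of no earlier minimax rate for bandwidth selection, or for $\int(f'')^2$, over total variation neighborhoods.

In this paper we strengthen the theorem of Li et al. (2023) in its conclusion and in its hypothesis. The sampling distribution need only be within $\varepsilon$ of a four times differentiable density, and it may have atoms. Over the class defined in Section 2, we construct a selector whose relative error has the order displayed in the abstract, for every $\varepsilon$ at once. We also prove a lower bound that matches it, including the logarithm. For a fixed density satisfying the hypothesis of Li et al., no norm bound need be known, provided $\varepsilon=o((\log n)^{-5})$. At $\varepsilon=0$ the exponent $8/17$ is that of Bickel and Ritov and cannot be improved. The new contribution is to retain it on the largest possible order of neighborhood and to determine the exact rate beyond that point.

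Two of our techniques come from Lepski et al. (1999) and Cai and Low (2011): estimating a smooth surrogate of a functional with little bias, and matching moments in a lower bound. Adaptation to $\varepsilon$ uses a variant of the method of Lepski (1990). The step specific to four derivatives is Lemma 1, a stopping argument of Calderón–Zygmund type that prevents the contamination errors of different scales from accumulating.

Section 2 describes the model. Section 3 constructs the estimator, and Section 4 derives the convergence rate of its bandwidth. Section 5 proves the lower bound, and Section 6 concludes.

## 2 SETTING AND MOTIVATION

Let $K$ be a symmetric probability density with finite $R(K)=\int K^2$ and $\sigma^2(K)=\int x^2K(x)dx$. The kernel density estimator and the bandwidth minimizing its asymptotic mean integrated squared error under $f$ are
$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad h_{\rm opt}=\left(\frac{R(K)}{n\,\theta\,(\sigma^2(K))^2}\right)^{1/5},\qquad \theta=R(f'').\tag{1}$$

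For $L\ge1$, let $\mathcal F(L)$ be the set of densities $f\in C^4(\mathbb R)$ with
$$\|f\|_\infty\le L,\qquad \|f^{(4)}\|_\infty\le L,\qquad \|f^{(4)}\|_2\le L,\qquad L^{-1}\le R(f'')\le L .$$
Every density with bounded, integrable and continuous derivatives up to order four belongs to some $\mathcal F(L)$.

Write $P_f$ for the law with density $f$. Write $\|\mu\|$ for the total variation norm of a signed measure, which is the $L^1$ norm when $\mu$ has a density. We observe $X_1,\dots,X_n$ i.i.d. from $P$, where
$$(f,P)\in\mathcal M(L,\varepsilon)=\{(f,P): f\in\mathcal F(L),\ \|P-P_f\|\le\varepsilon\},\qquad 0\le\varepsilon\le1 .$$
This includes Huber's model $P=(1-\varepsilon/2)P_f+(\varepsilon/2)G$ with arbitrary $G$. We wish to estimate $h_{\rm opt}=h_{\rm opt}(f)$, and the rate will be
$$\rho_n(\varepsilon)=\varepsilon+n^{-8/17}+\left(\frac{\varepsilon^2}{n\log(e+n\varepsilon^2)}\right)^{4/17}.\tag{2}$$
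Below, $C$ denotes constants depending only on $L$ and on functions fixed once and for all.

To see the difficulty, consider the usual quadratic estimator of $\theta$. It averages $b^{-5}W((X_i-X_j)/b)$ over pairs $i\ne j$, for a kernel $W$ with $W(0)>0$. A distant atom of mass $\varepsilon/2$ contributes $\varepsilon^2W(0)b^{-5}/4$ to its mean. At the optimal pilot bandwidth $b=n^{-2/17}$ and at $\varepsilon=n^{-1/2}$, this contribution has order $n^{-7/17}$, which exceeds both $n^{-8/17}$ and $n^{-4/9}$. We therefore replace the square by a bounded function, and we estimate that function with almost no bias.

## 3 PLUG-IN KERNEL DENSITY ESTIMATOR

For a function $u$, write $u_b(x)=u(x/b)/b$ and $u^*(t)=\int e^{-\mathrm itx}u(x)dx$. With $\varphi$ the standard normal density, put
$$\psi=\kappa^{-1/2}\big(\varphi-2\varphi_{\sqrt2}+\varphi_{\sqrt3}\big),\qquad \kappa=\int_0^\infty e^{-t^2}(1-e^{-t^2/2})^4t^{-5}dt .$$
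Thus $\psi_b$ uses only kernel values at three perturbed bandwidths, in the spirit of Li et al. (2023). Since $\psi^*(t)=\kappa^{-1/2}e^{-t^2/2}(1-e^{-t^2/2})^2$, we have $\psi=\chi^{(4)}$ for an even Schwartz function $\chi$.

For $f\in\mathcal F(L)$, let $g(x,b)=(\psi_b*f)(x)=b^4(\chi_b*f^{(4)})(x)$. Plancherel's identity gives Calderón's formula, and Young's inequality gives a bound at each scale:
$$\int_0^\infty\!\!\int g(x,b)^2\,dx\,\frac{db}{b^5}=\theta,\qquad \|g(\cdot,b)\|_p\le L\|\chi\|_1b^4\quad(p=2,\infty).\tag{3}$$

We also need the following bound, for all $y$ and all $0<\alpha\le\beta<\infty$:
$$\left|\int_\alpha^\beta\!\!\int\psi_b(x-y)g(x,b)\,dx\,\frac{db}{b^5}\right|\le C.\tag{4}$$
To verify it, note that $\psi^*(v)^2v^{-5}$ is an odd Schwartz function. Hence $H^*(t)=\int_t^\infty\psi^*(v)^2v^{-5}dv$ defines an even Schwartz function $H$. We have $\int_\alpha^\beta\psi^*(bt)^2b^{-5}db=t^4\{H^*(\alpha t)-H^*(\beta t)\}$. The integral in (4) therefore equals $((H_\alpha-H_\beta)*f^{(4)})(y)$, which is at most $2L\|H\|_1$ in absolute value.

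Fix an even $\Phi\in C_c^\infty(\mathbb R)$ with $\Phi(z)=z^2$ on $[-1,1]$. Fourier inversion and $\Phi(0)=0$ give
$$\Phi(z)=\int(1-\cos vz)\,\nu(v)\,dv,\qquad \nu=-\Phi^*/(2\pi),\tag{5}$$
where $\nu$ is a real Schwartz function. For $|g|\le\tau$ and any real $d$, Taylor's theorem gives
$$\Big|\tau^2\Phi\Big(\frac{g+d}\tau\Big)-g^2\Big|\le C\tau\min(|d|,\tau),\qquad \Big|\tau^2\Phi\Big(\frac{g+d}\tau\Big)-g^2-2gd\Big|\le Cd^2.\tag{6}$$

Let $M=\max\{L\|\chi\|_1,(6L\|\psi\|_2^2+6\|\psi\|_\infty^2)^{1/2}\}$. For a trial contamination level $\eta\in[n^{-1/2},1]$, define
$$\ell=\log(en\eta^2),\qquad a=a(\eta)=\max\Big\{\eta^{1/4},\Big(\frac{\eta^2}{n\ell}\Big)^{1/17}\Big\},\qquad \Lambda=\frac{a^4}\eta,\qquad \tau(b)=Mb^4\max\Big\{1,\frac{\Lambda a}{b}\Big\}.$$
Since $1\le\ell\le n\eta^2$, we have $n^{-2/17}\le a\le1$ and $1\le\Lambda\le\sqrt n$. Our curvature estimate at level $\eta$ is
$$T(\eta)=\int_a^n\int_{|v|\le b/a}\int\big\{1-\operatorname{Re}\Pi(x,b,v)\big\}\,dx\ \nu(v)\,dv\ \frac{\tau(b)^2\,db}{b^5},\tag{7}$$
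where
$$\Pi(x,b,v)=\prod_{i=1}^n\Big(1+\frac{\mathrm iv\,\psi_b(x-X_i)}{n\tau(b)}\Big).$$
The integral converges absolutely, because $(b,v)$ ranges over a compact set on which $|\Pi-1|$ is at most a constant times $\sum_i|\psi_b(x-X_i)|$. Algorithm 1 combines the estimates $T(\eta)$. It uses the constant $C_1=C_1(L)$ of Theorem 1.

---

**Algorithm 1** Kernel Density Estimator with Bounded Curvature Scores

**Input:** observations $X_1,\dots,X_n$, a kernel $K$ and a bound $L$.

**Parameter estimation:** let $J=\lfloor\log_2\sqrt n\rfloor$. For $0\le j\le J$, compute $\eta_j=2^jn^{-1/2}$, $T_j=T(\eta_j)$ and $r_j=2C_1a(\eta_j)^4$. Set $S_J=T_J$. For $j=J-1,\dots,0$, let $S_j$ be the point of $[S_{j+1}-r_{j+1},S_{j+1}+r_{j+1}]$ nearest to $T_j$. Let $\hat\theta$ be the point of $[L^{-1},L]$ nearest to $S_0$.

**Density estimation:** obtain $\hat h$ by substituting $\hat\theta$ for $\theta$ in (1), and compute $\hat f$ with bandwidth $\hat h$.

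**Output:** $\hat h$ and $\hat f$.

---

By (6), contamination can change each dyadic range of scales by $O(\varepsilon)$ when $\tau(b)=Mb^4$. Adding these bounds would lose a logarithm. The following lemma shows that the total change is still $O(\varepsilon)$.

**Lemma 1** Let $f\in\mathcal F(L)$, let $\mu$ be a finite signed measure, and put $d(x,b)=(\psi_b*\mu)(x)$. For all $0<\alpha\le\beta<\infty$,
$$\left|\int_\alpha^\beta\!\!\int\Big\{M^2b^8\,\Phi\Big(\frac{g+d}{Mb^4}\Big)-g^2\Big\}dx\,\frac{db}{b^5}\right|\le C\|\mu\| .$$

*Proof.* Assume $\mu\neq0$. Let $\zeta(x)=(1+|x|)^{-2}$, and define
$$t(x,b)=b^{-4}(\zeta_b*|\mu|)(x)=b^{-3}\int\frac{|\mu|(dz)}{(b+|x-z|)^2},\qquad \gamma(x,b)=\min\{t(x,b),1/t(x,b)\}.$$
Since $|\psi|\le C\zeta$, we have $|d|\le Cb^4t$. The triangle inequality gives
$$|\log t(x,b)-\log t(y,b)|\le2\log(1+|x-y|/b).$$
As $\gamma=e^{-|\log t|}$, it follows that
$$\gamma(x,b)\le\gamma(y,b)(1+|x-y|/b)^2.\tag{8}$$

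For fixed $y$, the function $b\mapsto b^3t(y,b)$ is positive, continuous and decreasing. There is thus a unique $b_*=b_*(y)$ with $t(y,b_*)=1$, and $\gamma(y,b)\le\min(b/b_*,b_*/b)^3$. Consequently
$$\int_0^\infty\gamma(y,b)^{1/4}\,\frac{db}b\le\frac83\qquad\text{for every }y.\tag{9}$$

Write the expression in braces as $2gd\,\mathbf 1\{t\le1\}+E$. By (3) and (6),
$$|E|\le Cb^8\min(t^2,1)=Cb^8t\gamma\le Cb^4(\zeta_b*|\mu|)\,\gamma^{1/4}.$$
Using (8), (9) and $\int\zeta(u)(1+|u|)^{1/2}du<\infty$, we obtain
$$\int_\alpha^\beta\!\!\int|E|\,dx\,\frac{db}{b^5}\le C\int\!\!\int_0^\infty\!\!\int\zeta_b(x-y)\gamma(x,b)^{1/4}\,dx\,\frac{db}b\,|\mu|(dy)\le C\|\mu\| .$$

The remaining term equals $2\int I(y)\mu(dy)$, where
$$I(y)=\int_\alpha^\beta\!\!\int\psi_b(x-y)g(x,b)\mathbf 1\{t(x,b)\le1\}\,dx\,\frac{db}{b^5}.$$
Replace the indicator by $\mathbf 1\{t(y,b)\le1\}=\mathbf 1\{b\ge b_*(y)\}$. The resulting integral is bounded by (4).

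If the two indicators differ, then $1$ lies between $t(x,b)$ and $t(y,b)$, so $\gamma(y,b)(1+|x-y|/b)^2\ge1$. By (3) and (9), the replacement therefore changes $I(y)$ by at most
$$C\int|\psi(u)|(1+|u|)^2du\int_0^\infty\gamma(y,b)\frac{db}b\le C .$$
Hence $\sup_y|I(y)|\le C$, which completes the proof. □

The next theorem bounds the bias and the variance of the curvature estimate.

**Theorem 1** There is a constant $C_1=C_1(L)$ such that, for $n\ge2$, $n^{-1/2}\le\eta\le1$ and $(f,P)\in\mathcal M(L,\eta)$,
$$|\mathbb E\,T(\eta)-\theta|\le C_1a^4,\qquad \{\operatorname{Var}T(\eta)\}^{1/2}\le C_1a^4(n\eta^2)^{-1/3}.$$

*Proof.* Let $\mu=P-P_f$, $d=\psi_b*\mu$ and $q=g+d=\mathbb E\psi_b(x-X_1)$. Then
$$\|d(\cdot,b)\|_1\le C\eta,\qquad \|d(\cdot,b)\|_2^2\le C\eta^2/b .$$
Fix $(b,v)$ in the domain of (7), and put $\omega=v/\tau(b)$ and $u_x=\omega\psi_b(x-X_1)/n$. Since $\eta\le a\le b$,
$$\mathbb E\psi_b(x-X_1)^2\le L\|\psi\|_2^2/b+\eta\|\psi\|_\infty^2/b^2\le M^2/(6b).$$
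Also $|\omega|\le(M\Lambda a^2b^2)^{-1}$, because $|v|\le b/a$ and $\tau(b)\ge M\Lambda ab^3$. Therefore
$$n\mathbb Eu_x^2\le\frac1{6n\Lambda^2a^9}=\frac{\eta^2}{6na^{17}}\le\frac\ell6.\tag{10}$$

*Bias.* We pass from $\mathbb ET(\eta)$ to $\theta$ in four steps.

First, independence gives $\mathbb E\Pi=(1+\mathrm iy)^n$ with $y=\mathbb Eu_x=\omega q/n$. From $|1+\mathrm iy-e^{\mathrm iy}|\le y^2/2$ and (10),
$$|\mathbb E\Pi-e^{\mathrm i\omega q}|\le \tfrac12ny^2(1+y^2)^{n/2}\le e^{\ell/6}\omega^2q^2/n .$$
Replacing $\operatorname{Re}\mathbb E\Pi$ by $\cos\omega q$ thus changes $\mathbb ET(\eta)$ by at most
$$\frac{Ce^{\ell/6}}n\int_a^\infty\|q(\cdot,b)\|_2^2\frac{db}{b^5}\le Cn^{-5/6}(\theta+\eta^2a^{-5})\le Cn^{-5/6}\le Ca^4 .$$

Second, extend the $v$-integral to $\mathbb R$, so that by (5) the integrand becomes $\tau^2\Phi(q/\tau)$. Since $\nu$ is a Schwartz function,
$$\int_{|v|>V}(1-\cos vz)|\nu(v)|dv\le CV^{-5}\min(z^2,1)\qquad(V\ge1).$$
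Moreover, $\min(q^2,\tau^2)\le2g^2+2\tau|d|$ and $\tau(b)\le M\Lambda b^4$. The change is therefore at most
$$C\int_a^\infty(a/b)^5(b^8+\Lambda\eta b^4)\frac{db}{b^5}\le C(a^4+\Lambda\eta)\le Ca^4 .$$

Third, replace $\tau^2\Phi(q/\tau)$ by $g^2$. On $a\le b\le\Lambda a$, (6) bounds the change by
$$C\eta\int_a^{\Lambda a}\tau(b)b^{-5}db\le C\Lambda\eta=Ca^4 .$$
On $\Lambda a\le b\le n$, we have $\tau(b)=Mb^4$, and Lemma 1 bounds the change by $C\eta\le Ca^4$.

Fourth, restore the scales omitted from (3). Those with $b<a$ contribute at most $Ca^4$. Those with $b>n$ contribute at most $Cn^{-5}$, since $\|g(\cdot,b)\|_2^2\le\|\psi\|_2^2/b$. This proves the bias bound.

*Variance.* For fixed $(b,v)$, write $\Pi_x=\Pi(x,b,v)$ and $Z=\int(\Pi_x-1)dx$. Put
$$A=(1+\mathrm i\mathbb Eu_x)(1-\mathrm i\mathbb Eu_{x'}),\qquad B=\mathbb E(1+\mathrm iu_x)(1-\mathrm iu_{x'})=A+\operatorname{Cov}(u_x,u_{x'}).$$
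By the Cauchy–Schwarz inequality and (10), both $|A|$ and $|B|$ are at most $1+\ell/(6n)$. Hence
$$|\mathbb E\Pi_x\overline{\Pi}_{x'}-\mathbb E\Pi_x\,\mathbb E\overline{\Pi}_{x'}|=|B^n-A^n|\le ne^{\ell/6}|\operatorname{Cov}(u_x,u_{x'})| .$$
The integral of $|\operatorname{Cov}(u_x,u_{x'})|$ over $(x,x')$ is at most $2\omega^2\|\psi\|_1^2/n^2$. Thus $\mathbb E|Z-\mathbb EZ|^2\le Ce^{\ell/6}\omega^2/n$.

With $N=n\eta^2$, Minkowski's inequality now gives
$$\{\operatorname{Var}T(\eta)\}^{1/2}\le\frac{Ce^{\ell/12}}{\sqrt n}\int_a^n\tau(b)\frac{db}{b^5}\le C\eta N^{-5/12}(\Lambda+\log n).$$
Finally, $a^4\ge n^{-8/17}$ implies $\Lambda\ge n^{1/34}N^{-1/2}$. As $\Lambda\ge1$,
$$\Lambda N^{1/12}\ge\Lambda^{1/6}N^{1/12}\ge n^{1/204},$$
so $\Lambda+\log n\le C\Lambda N^{1/12}$. Since $\Lambda\eta=a^4$, the variance bound follows. □

## 4 CONVERGENCE RATE OF BANDWIDTH ESTIMATE

Our main upper bound concerns the bandwidth returned by Algorithm 1, which does not use $\varepsilon$.

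**Theorem 2** For every $L\ge1$ there is a constant $C$ such that, for all $n\ge2$ and $0\le\varepsilon\le1$,
$$\sup_{(f,P)\in\mathcal M(L,\varepsilon)}\mathbb E\left|\frac{\hat h-h_{\rm opt}}{h_{\rm opt}}\right|\le C\rho_n(\varepsilon).$$

*Proof.* Both $\theta$ and $\hat\theta$ lie in $[L^{-1},L]$, so
$$|\hat h/h_{\rm opt}-1|\le C|\hat\theta-\theta|\le C\min(1,|S_0-\theta|).$$
This settles the case $\varepsilon>\eta_J$, because $\eta_J>1/2$. Otherwise, let $j$ be the smallest index with $\eta_j\ge\varepsilon$. Then $r_j\le C\rho_n(\varepsilon)$, and Theorem 1 applies to every $T_i$ with $i\ge j$.

Doubling $\eta$ multiplies $\ell$ by a factor in $[1,1+\log4]$. Hence
$$1<\Big(\frac4{1+\log4}\Big)^{4/17}\le\frac{r_{i+1}}{r_i}\le2.$$
It follows that $|S_0-S_j|\le\sum_{i\le j}r_i\le Cr_j$.

We claim that, for $i<J$,
$$|S_i-\theta|\le\max\{|T_i-\theta|,\ |S_{i+1}-\theta|-r_{i+1}\}.$$
This is clear if $S_i=T_i$. Otherwise, by symmetry, suppose $T_i>S_i=S_{i+1}+r_{i+1}$. The first term bounds $|S_i-\theta|$ when $\theta\le S_i$, and the second equals it when $\theta>S_i$. Iterating the claim gives
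$$|S_j-\theta|\le|T_j-\theta|+\sum_{i>j}(|T_i-\theta|-r_i)_+ .$$

Theorem 1 gives $\mathbb E|T_j-\theta|\le r_j$. For $i>j$, it gives
$$\mathbb E(|T_i-\theta|-r_i)_+\le\mathbb E(|T_i-\mathbb ET_i|-r_i/2)_+\le\frac{2\operatorname{Var}T_i}{r_i}\le r_i2^{-4i/3}\le r_j2^{-i/3}.$$
Summing over $i$ yields $\mathbb E|S_0-\theta|\le Cr_j$. □

For a fixed density, the bound $L$ can be learned from the data. This gives a statement under exactly the smoothness hypothesis of Li et al. (2023).

**Corollary 1** There is a selector $\tilde h$, depending only on the sample and $K$, with the following property. Suppose $f$ has bounded, integrable and continuous derivatives up to order four. Suppose the sample of size $n$ is i.i.d. from $P_n$, where $\|P_n-P_f\|\le\varepsilon_n=o((\log n)^{-5})$. Then
$$\tilde h/h_{\rm opt}-1=O_P(\rho_n(\varepsilon_n)).$$

*Proof.* Let $\tilde f$ be the Gaussian kernel estimate with bandwidth $b=1/\log n$, and put
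$$L(u)=\max\{\|u\|_\infty,\|u^{(4)}\|_\infty,\|u^{(4)}\|_2,R(u''),1/R(u'')\}.$$
Run Algorithm 1 with $\hat L=\lceil L(\tilde f)\rceil+1$.

Write $\xi=\tilde f-\mathbb E\tilde f$. For $k\le4$,
$$\tilde f^{(k)}=\varphi_b*f^{(k)}+(\varphi_b)^{(k)}*(P_n-P_f)+\xi^{(k)}.$$
The $L^2$ and $L^\infty$ norms of the first term converge to those of $f^{(k)}$. Those of the second term are $O(\varepsilon_nb^{-5})=o(1)$. Those of the third tend to zero in probability, because $\mathbb E\|\xi^{(k)}\|_2^2=O(b^{-11}/n)$ for $k\le5$ and $\|\xi^{(k)}\|_\infty^2\le2\|\xi^{(k)}\|_2\|\xi^{(k+1)}\|_2$.

Thus $L(\tilde f)\to L(f)$ in probability. With probability tending to one, $\hat L$ is one of the finitely many integers in $[L(f),L(f)+3]$. Apply Theorem 2 and Markov's inequality to each of these integers, and take a union bound. □

Table 1 compares the rates. Its first three rows are as reported by Li et al. (2023), each under its own assumptions. We list their rate as stated and make no use of it. Its proof applies a central limit theorem for independent variables to regression residuals that are computed from a common sample.

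Table 1: Relative error of plug-in bandwidths.

| Method | Distance from $P$ to $P_f$ | Rate |
|---|---|---|
| Park and Marron (1990) | $0$ | $n^{-4/13}$ |
| Sheather and Jones (1991) | $0$ | $n^{-5/14}$ |
| Tenreiro (2020) | $0$ | $n^{-2/5}$ |
| Li et al. (2023) | $0$ | $n^{-4/9}$ |
| Plug-in of Bickel and Ritov (1988) | $0$ | $n^{-8/17}$ |
| Algorithm 1 | $\varepsilon\le n^{-1/2}$ | $n^{-8/17}$ |
| Algorithm 1 | $n^{-1/2}\le\varepsilon\le(n\log n)^{-4/9}$ | $\{\varepsilon^2/(n\log(e+n\varepsilon^2))\}^{4/17}$ |
| Algorithm 1 | $\varepsilon\ge(n\log n)^{-4/9}$ | $\varepsilon$ |

## 5 OPTIMALITY OF THE CONVERGENCE RATE

The following theorem shows that none of the last three rows can be improved, even by a selector that knows $\varepsilon$.

**Theorem 3** There are absolute constants $L_0,n_0,c>0$ such that, for all $L\ge L_0$, $n\ge n_0$, $0\le\varepsilon\le1$ and every selector $\check h$,
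$$\sup_{(f,P)\in\mathcal M(L,\varepsilon)}\mathbb P\left(\left|\frac{\check h-h_{\rm opt}}{h_{\rm opt}}\right|\ge c\rho_n(\varepsilon)\right)\ge\frac14 .$$

*Proof.* Fix a density $f_0\in C_c^\infty(\mathbb R)$ equal to $1/2$ on $[0,1]$. Fix also a nonzero $w\in C_c^\infty(0,1)$ with $\int w=0$ and $|w|\le1$. For $z\in[-1,1]^m$, define the density
$$p_z(x)=f_0(x)+\frac12\sum_{j=1}^mz_jw(mx-j+1).$$
If $\max_j|z_j|\le m^{-4}$, then $p_z\in\mathcal F(L_0)$ for a sufficiently large absolute $L_0$. Since $f_0''=0$ on $[0,1]$,
$$R(p_z'')=R(f_0'')+\tfrac14m^3R(w'')\sum_jz_j^2.\tag{11}$$

*Reduction to testing.* Consider two priors on pairs $(f,P)$, and let $Q_0,Q_1$ be the resulting laws of the sample. Suppose that, outside events of prior probabilities $\beta_0$ and $\beta_1$, the following hold:

- the pairs lie in $\mathcal M(L_0,\varepsilon)$;
- $f=f_0$ under the first prior;
- $|R(f'')-R(f_0'')|\ge\Delta$ under the second prior.

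By (1), there is an absolute $c'>0$ such that no bandwidth has relative error below $c'\Delta$ for both $f_0$ and such an $f$. Testing whether $|\check h/h_{\rm opt}(f_0)-1|<c'\Delta$ therefore gives
$$2\sup_{\mathcal M(L_0,\varepsilon)}\mathbb P(|\check h/h_{\rm opt}-1|\ge c'\Delta)\ge1-\tfrac12\|Q_1-Q_0\|-\beta_0-\beta_1.\tag{12}$$
Pinsker's inequality bounds $\frac12\|Q_1-Q_0\|$ by $\{\mathrm{KL}(Q_1\|Q_0)/2\}^{1/2}$. It suffices to make the right side of (12) at least $1/2$, with $\Delta$ a constant multiple of the largest term in (2).

*A divergence bound.* Let $P$ have density $p_z$, where the $z_j$ are i.i.d. from $\pi_0$ or from $\pi_1$, and suppose $\pi_0(\{0\})\ge1/3$. Let $\Delta_k$ be the difference between the $k$th moments of $\pi_1$ and $\pi_0$. We claim that
$$\mathrm{KL}(Q_1\|Q_0)\le3m\sum_{k\ge1}\Delta_k^2\frac{(n/m)^k}{k!}.\tag{13}$$

Each of the $m$ cells of $[0,1]$ has probability $1/(2m)$, whatever $z$ is. Condition on the cell membership of the observations. The groups of observations in different cells are then independent, and the observations outside $[0,1]$ have the same law under both priors.

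In a cell with $N$ observations, rescaled to $y_1,\dots,y_N\in[0,1]$, the joint density is $\int\prod_r(1+sw(y_r))\pi_i(ds)$. For $i=0$ it is at least $1/3$. The difference of the two densities is $\sum_k\Delta_ke_k$, where $e_k$ is the $k$th elementary symmetric polynomial in $w(y_1),\dots,w(y_N)$. The $e_k$ are orthogonal in $L^2([0,1]^N)$, with squared norms at most $\binom Nk$. The chi-square divergence in this cell, and hence its Kullback–Leibler divergence, is therefore at most $3\sum_k\Delta_k^2\binom Nk$. Summing over cells and using $\mathbb E\binom Nk\le(n/m)^k/k!$ proves (13).

We now treat the three terms of (2). Let $U_s$ be the uniform law on $\{-s,s\}$. Put $c_0=1/20$ and $\delta=c_0m^{-4}$.

*The term $\varepsilon$.* Fix a density $f_1\in C_c^\infty(0,1)$. Let $f=(1-s)f_0+sf_1$, where $s$ is a sufficiently small absolute multiple of $\varepsilon$. Then $\|f-f_0\|_1\le\varepsilon$, and $f\in\mathcal F(L_0)$ after enlarging $L_0$ if necessary. Moreover,
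$$R(f'')=(1-s)^2R(f_0'')+s^2R(f_1'')\le(1-s)R(f_0'').$$
Apply (12) to the pairs $(f_0,P_{f_0})$ and $(f,P_{f_0})$, for which $Q_0=Q_1$.

*The term $n^{-8/17}$.* This is the classical random sign argument of Bickel and Ritov (1988). Take $m=\lceil n^{2/17}\rceil$, $\pi_0=U_0$, $\pi_1=U_\delta$ and $f=p_z$. Here $\Delta_1=0$, $|\Delta_k|\le\delta^k$ and $n\delta^2/m\le1$. Thus (13) gives
$$\mathrm{KL}(Q_1\|Q_0)\le3n^2\delta^4/m=3c_0^4n^2m^{-17}.\tag{14}$$
This is at most $3c_0^4$. By (11), the separation has order $m^{-4}$, as required.

*The remaining term.* If $\varepsilon<n^{-1/2}$, this term is at most $n^{-8/17}$. Otherwise put $\ell=\log(en\varepsilon^2)$ and $a=(\varepsilon^2/(n\ell))^{1/17}$, so that the term has order $a^4$. We may assume $a^4\ge\varepsilon$, which is equivalent to $n\ell a^9\le1$. Set
$$m=\lceil1/a\rceil,\qquad D=\lceil\ell\rceil,\qquad \xi=\frac14\sqrt{\frac m{nD}},\qquad \xi_j=(2j-1)\xi\quad(1\le j\le D).$$
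Then $n^{1/9}\le m\le2n^{2/17}$. All nodes $\xi_j$ lie below $2D\xi=\{Dm/(4n)\}^{1/2}$, which is at most $1$ for large $n$. Since $D\le2\ell$,
$$\delta/\xi\le6c_0<1,\qquad \delta^2/\xi\le6c_0^2\varepsilon.\tag{15}$$

Define the weights
$$\lambda_j=\frac{\delta^2}{\xi_j^2}\prod_{i\le D,\ i\ne j}\frac{\xi_i^2-\delta^2}{\xi_i^2-\xi_j^2}.$$
Lagrange interpolation at the nodes $\xi_j^2$ gives $\sum_j\lambda_j\xi_j^{2k}=\delta^{2k}$ for $1\le k\le D$.

To bound the weights, divide the product formula $\cos(\pi x/2)=\prod_{i\ge1}\{1-x^2/(2i-1)^2\}$ by its $j$th factor and let $x\to2j-1$. This gives
$$\prod_{i\ge1,\ i\ne j}\left|1-\frac{(2j-1)^2}{(2i-1)^2}\right|=\frac\pi4(2j-1).$$
The factors with $i>D\ge j$ lie in $(0,1)$, so deleting them increases the product. As $\delta<\xi$, it follows that $|\lambda_j|\le(4/\pi)(\delta/\xi)^2(2j-1)^{-3}$. Hence
$$\sum_j|\lambda_j|\le2\delta^2/\xi^2\le2,\qquad \sum_j|\lambda_j|\xi_j\le2\delta^2/\xi.\tag{16}$$

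Let $\lambda_j^+$ and $\lambda_j^-$ be the positive and negative parts of $\lambda_j$. Obtain $\pi_0$ and $\pi_1$ from the measures
$$\frac13\sum_j\lambda_j^+U_{\xi_j}\qquad\text{and}\qquad\frac13U_\delta+\frac13\sum_j\lambda_j^-U_{\xi_j},$$
respectively, by placing the remaining mass at zero. By (16) these are probability measures, and $\pi_0(\{0\})\ge1/3$. We have $\Delta_k=0$ for $k\le2D$, and $|\Delta_k|\le(\delta/\xi)^2(2D\xi)^k$ for larger $k$.

Now $n(2D\xi)^2/m=D/4$, and $(D/4)^k/k!\le(e/8)^k\le e^{-k}$ for $k>2D$. Using (13), (15) and $m/\xi^2=16nD$, we obtain
$$\mathrm{KL}(Q_1\|Q_0)\le3m(\delta/\xi)^4e^{-2D}\le1728\,c_0^4\,n\varepsilon^2De^{-2D}\le1728\,c_0^4<0.011 .$$

It remains to attach a smooth density to each $P$. Let $z_j^\circ=z_j\mathbf 1\{|z_j|=\delta\}$ and $f=p_{z^\circ}\in\mathcal F(L_0)$. Under either prior, (15) and (16) give
$$\mathbb E\|p_z-f\|_1\le\delta^2/(3\xi)\le2c_0^2\varepsilon .$$
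Thus $(f,P)\in\mathcal M(L_0,\varepsilon)$ except with probability at most $2c_0^2$.

Under $\pi_0$ we have $f=f_0$. Under $\pi_1$, the number of nonzero $z_j^\circ$ is binomial with parameters $m$ and $1/3$. By Chebyshev's inequality, it is at least $m/4$ except with probability at most $32/m$. On that event, (11) gives the separation $\Delta=c_0^2R(w'')m^{-4}/16$, which has order $a^4$. The right side of (12) exceeds $1/2$ for large $n$. □

**Remark 1** The logarithmic gain in (2) depends on the observations being i.i.d. Suppose instead that an adversary inspects a sample from $f$ and replaces at most $\varepsilon n$ of its points, where $n^{-1/2}\le\varepsilon\le n^{-4/9}$. Use the random sign priors with $m=\lceil(n/\varepsilon^2)^{1/17}\rceil$. Again $n\delta^2/m\le1$, so (14) gives $\mathrm{KL}(Q_1\|Q_0)\le3c_0^4n\varepsilon^2$.

Marton's inequality (Boucheron et al. 2013, Chapter 8) states that a product law $Q_0$ and any law $Q_1$ on $\mathbb R^n$ have a coupling in which the expected number of differing coordinates is at most $\{n\,\mathrm{KL}(Q_1\|Q_0)/2\}^{1/2}$. Here that number is at most $2c_0^2\varepsilon n$. Under $f_0$, let the adversary follow the coupling whenever its budget permits. The resulting law $Q_0'$ satisfies $\frac12\|Q_0'-Q_1\|\le2c_0^2$.

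The argument for (12) then gives a lower bound of order $(\varepsilon^2/n)^{4/17}$. This is of larger order than $\rho_n(\varepsilon)$ whenever $n^{-1/2}\ll\varepsilon\ll n^{-4/9}$. In that range, Theorem 2 cannot be deduced from any guarantee against replacement of $\varepsilon n$ observations. The coupling attack is taken from Acharya et al. (2021). Canonne et al. (2023) prove a separation of this kind for Gaussian mean testing.

## 6 CONCLUSION

We have determined the minimax rate of bandwidth selection for i.i.d. data within total variation distance $\varepsilon$ of a density in $\mathcal F(L)$, for sufficiently large $L$. One selector attains this rate for all $\varepsilon$. In particular, the rate $n^{-8/17}$ is attainable exactly when $\varepsilon=O(n^{-1/2})$, and the rate $n^{-4/9}$ exactly when $\varepsilon=O(n^{-4/9})$.

The upper bound also covers Huber's model. The lower bound uses perturbations of both signs, so we do not claim that it is sharp in that smaller model. We have not optimized constants or studied finite-sample performance. These questions, together with efficient numerical evaluation of (7) and multivariate extensions, are left for future work.
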